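# A short proof of Fabian's theorem on efficient recursive estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabian (1978) proved that a stochastic approximation estimate, confined to shrinking balls around a strongly consistent auxiliary estimate, is asymptotically normal and has error $o(n^{-\beta})$ almost surely for every $\beta<\frac12$. The observations are independent and identically distributed. At the true parameter, the estimating function is continuous in mean square, and its mean vanishes and has a nonsingular derivative, whose inverse is the limit of the gain matrices. The radii $r_n$ are of larger order than the auxiliary error and at least $n^{-\eta}$, with $\eta<\frac12$. Under these assumptions we derive both conclusions, and asymptotic linearity, from one scalar inequality. The only probabilistic limit theorems needed are the convergence theorem for $L_2$-bounded martingales and the classical central limit theorem. With one further estimate, the bound $r_n\ge n^{-\eta}$ is relaxed to $n^{1/2}r_n\to\infty$.

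## 1. Introduction

The following setting is used throughout.

**1.1. Assumption.** The random variables $Y,Y_1,Y_2,\dots$ are independent and identically distributed, with values in a measurable space $X$. The point to be estimated is $\theta\in R^m$.

**1.2. Remarks.** A recursive estimate of $\theta$ moves from $\theta_n$ to

$$\theta_n-n^{-1}\Phi_nq(\theta_n,Y_n),\tag{1}$$

where $q$ is an estimating function, typically minus the score, and $\Phi_n$ is a matrix gain. Sakrison (1965) and Nevel'son and Has'minskij (1972) proved asymptotic efficiency of such estimates under global conditions on the model. Has'minskij (1974) brought in auxiliary estimates.

Fabian (1978), cited below as [F], showed that local conditions suffice if the point (1) is pulled back whenever it strays too far from a consistent auxiliary estimate. This is the main result of [F], Theorem 3.2. Its likelihood version is Theorem 5.7 there. We give a simpler proof of these theorems.

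**1.3. Notation, conventions.** Vector norms are Euclidean, matrix norms are operator norms, a prime denotes transposition, and $\mathbf 1$ is the identity matrix. Put $\mathscr F_n=\sigma(Y_1,\dots,Y_{n-1})$. For random sequences, limits and the symbols $o$, $O$ are understood almost surely unless another mode is named. "Eventually" means almost surely for all $n$ beyond a random index. When a formula is said to hold eventually, its terms need only be defined eventually.

Besides elementary properties of expectation and convergence, the main proof uses three textbook facts (see Williams (1991)).

(a) A martingale bounded in $L_2$ converges almost surely.

(b) Kronecker's lemma: if $\alpha>0$ and $\sum n^{-\alpha}x_n$ converges, then $n^{-\alpha}(x_1+\dots+x_n)\to0$.

(c) If $\psi_k$ are independent identically distributed vectors with mean $0$ and covariance $V$, then $n^{-1/2}\sum_{k\le n}\psi_k\to_{\mathscr L}N(0,V)$.

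**1.4. Remark.** The proof in [F] has three stages. The almost sure rate is obtained from a recursion for $\|\theta_n-\theta\|^2$, using a lemma of Dubins and Freedman (1965), a lemma of Fabian (1967), and an induction on the exponent. The rate then shows that the truncation eventually stops acting. Finally, covariance and Lindeberg conditions are verified, and the normality theorem for stochastic approximation of Fabian (1968) is applied. The later treatment of truncated procedures by Sharia and Zhong (2017) keeps this order: rate, removal of the truncation, limit law.

We replace the three stages by one. Let $S_n$ be the accumulated noise. The truncation eventually cannot increase the distance to the moving point $\theta+S_n/n$, and this is seen *before anything is known about the rate of* $\theta_n$. The triangle inequality then gives a linear recursive inequality for that distance. Summing it once yields both the rate and the limit law. Remark 5.3 records the origins of the ingredients.

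Section 2 treats the noise, and Section 3 proves the theorem. These two sections contain the whole proof. Section 4 gives two variants, and Section 5 contains the likelihood case and comparisons.

## 2. A lemma

**2.1. Remark.** The next assumption is Assumption 2.2 of [F]. We omit only the requirement that the law of $Y$ belong to a dominated family, which is not needed before Section 5.

**2.2. Assumption.** (i) Assumption 1.1 holds, $\Theta_1$ is a neighborhood of $\theta$, and $q:\Theta_1\times X\to R^m$ is jointly measurable.

(ii) The vectors $Z_\delta=q(\delta,Y)$, $\delta\in\Theta_1$, are in $L_2$, and $Z_\delta\to Z_\theta$ in $L_2$ as $\delta\to\theta$. Their mean $D(\delta)=EZ_\delta$ satisfies $D(\theta)=0$ and, for a nonsingular matrix $H$,

$$D(\delta)=H(\delta-\theta)+o(\|\delta-\theta\|)\qquad\text{as }\delta\to\theta .$$

(iii) The random vectors $\theta_n$ and the random $m\times m$ matrices $\Phi_n$ are $\mathscr F_n$-measurable, and $\Phi_n\to H^{-1}$ on $\{\theta_n\to\theta\}$.

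We write $\Sigma=EZ_\theta Z_\theta'$ and $\psi_n=-H^{-1}q(\theta,Y_n)$.

**2.3. Lemma.** *Suppose Assumption 2.2 holds and $\theta_n\to\theta$. Then there are a martingale $S_n$ and a constant $C$ such that*

$$S_n-S_{n-1}=\Phi_n[D(\theta_n)-q(\theta_n,Y_n)]\quad\text{eventually},\tag{1}$$

$$E\|S_n\|^2\le Cn,\qquad E\Big\|S_n-\sum_{k\le n}\psi_k\Big\|^2=o(n),\tag{2}$$

$$S_n=o(n^\alpha)\quad\text{for every }\alpha>\tfrac12.\tag{3}$$

**Proof.** Choose a ball $B\subset\Theta_1$ about $\theta$ on which $E\|Z_\delta\|^2$ is bounded. Put

$$g(\delta,A,y)=A[D(\delta)-q(\delta,y)]\quad\text{if }\delta\in B\text{ and }\|A-H^{-1}\|\le1,$$

and $g=0$ otherwise. Let $\xi_n=g(\theta_n,\Phi_n,Y_n)$ and $S_n=\xi_1+\dots+\xi_n$. Since $(\theta_n,\Phi_n)\to(\theta,H^{-1})$, relation (1) holds.

By 2.2(ii), the function $v(\delta,A)=E\|g(\delta,A,Y)+H^{-1}Z_\theta\|^2$ is bounded and tends to $0$ as $(\delta,A)\to(\theta,H^{-1})$. Independence of $Y_n$ and $\mathscr F_n$, with bounded convergence, gives

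$$E(\xi_n\mid\mathscr F_n)=E(\psi_n\mid\mathscr F_n)=0,\qquad E\|\xi_n-\psi_n\|^2=Ev(\theta_n,\Phi_n)\to0 .$$

In particular $E\|\xi_n\|^2\le C$ for some $C$. Orthogonality of martingale differences now gives (2). For $\alpha>\frac12$, the martingale $\sum_{k\le n}k^{-\alpha}\xi_k$ is bounded in $L_2$, so (3) follows from 1.3(a) and (b). ∎

## 3. The procedure with auxiliary estimates

**3.1. Assumption.** The random vectors $t_n$ and the positive numbers $\gamma_n$ satisfy

$$\gamma_n\to\infty,\qquad\gamma_n\|t_n-\theta\|\to0.\tag{1}$$

For some $\eta\in(0,\frac12)$,

$$r_n=\max(\gamma_n^{-1},n^{-\eta}).\tag{2}$$

The truncation is

$$T_n(u)=\begin{cases}u&\text{if }\|u-t_n\|<r_n,\\[2pt] t_n+\gamma_n^{-1}\dfrac{u-t_n}{\|u-t_n\|}&\text{otherwise.}\end{cases}\tag{3}$$

**3.2. Theorem.** *Suppose Assumptions 2.2 and 3.1 hold and*

$$\theta_{n+1}=T_{n+1}[\theta_n-n^{-1}\Phi_nq(\theta_n,Y_n)]\quad\text{eventually}.\tag{1}$$

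*Then*

$$n^\beta(\theta_n-\theta)\to0\quad\text{for every }\beta\in[0,\tfrac12),\tag{2}$$

$$n^{1/2}(\theta_{n+1}-\theta)-n^{-1/2}\sum_{k\le n}\psi_k\to0\quad\text{in probability},\tag{3}$$

$$n^{1/2}(\theta_n-\theta)\to_{\mathscr L}N\big(0,H^{-1}\Sigma(H^{-1})'\big).\tag{4}$$

**Proof.** We first note that, for all $u$,

$$\|T_n(u)-a\|\le\|u-a\|\qquad\text{if }\|a-t_n\|\le r_n/2.\tag{5}$$

Indeed, if $T_n(u)\ne u$, then $u=t_n+\rho w$ and $T_n(u)=t_n+sw$, with $\|w\|=1$ and $0<s\le r_n\le\rho$. Hence

$$\|u-a\|^2-\|T_n(u)-a\|^2=(\rho-s)\,[\rho+s-2w'(a-t_n)]\ge0 .$$

Translate so that $\theta=0$. Eventually $\|\theta_n-t_n\|\le r_n$, so $\theta_n\to0$ and Lemma 2.3 applies. Put

$$e_n=\|n\theta_{n+1}-S_n\|.$$

*The inequality.* We have $t_{n+1}=o(\gamma_{n+1}^{-1})$ by (3.1.1) and $S_n/n=o(n^{-\eta})$ by (2.3.3). Both are $o(r_{n+1})$, so (5) eventually applies to $T_{n+1}$ with $a=S_n/n$. Together with (1) and (2.3.1), it gives, eventually,

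$$\begin{aligned}e_n&\le\|n\theta_n-\Phi_nq(\theta_n,Y_n)-S_n\|\\&=\|(n-1)\theta_n-S_{n-1}+\theta_n-\Phi_nD(\theta_n)\|\\&\le e_{n-1}+\|\theta_n-\Phi_nD(\theta_n)\|.\end{aligned}\tag{6}$$

The last term is $o(\|\theta_n\|)$, because $\Phi_n\to H^{-1}$ and $D(\theta_n)=H\theta_n+o(\|\theta_n\|)$. Also $\|\theta_{n+1}\|\le(e_n+\|S_n\|)/n$. Thus, on almost every path, there are nonnegative numbers $\varepsilon_n\to0$ such that, for large $n$,

$$e_{n+1}\le(1+\varepsilon_n/n)\,e_n+\varepsilon_n\|S_n\|/n .$$

*Summation.* For large $n$ we have $1+\varepsilon_n/n\le(1+1/n)^{1/4}$, and therefore

$$(n+1)^{-1/4}e_{n+1}\le n^{-1/4}e_n+\varepsilon_nn^{-5/4}\|S_n\|.\tag{7}$$

Put

$$W_n=1+n^{-1/4}\sum_{k\le n}k^{-5/4}\|S_k\|.$$

Summing (7) from any sufficiently large $N$ gives, for $n\ge N$,

$$n^{-1/2}e_n\le(nN)^{-1/4}e_N+W_n\sup_{k\ge N}\varepsilon_k .$$

Divide by $W_n\ge1$, and let first $n$ and then $N$ tend to infinity. We obtain

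$$n^{-1/2}e_n/W_n\to0.\tag{8}$$

*Conclusions.* Let $\alpha>\frac12$. By (2.3.3), $W_n=O(n^{\alpha-1/2})$, so (8) gives $e_n=o(n^\alpha)$. Hence $n\|\theta_{n+1}\|\le e_n+\|S_n\|=o(n^\alpha)$, which is (2) with $\beta=1-\alpha$.

By (2.3.2),

$$EW_n\le1+C^{1/2}n^{-1/4}\sum_{k\le n}k^{-3/4}\le1+4C^{1/2}.$$

So $W_n$ is bounded in probability, and (8) gives $n^{-1/2}e_n\to0$ in probability. With the second part of (2.3.2), this proves (3). Finally, (4) follows from (3) and 1.3(c). ∎

**3.3. Remark.** Assertions (3.2.2) and (3.2.4) make up Theorem 3.2 of [F]. The covariance is printed there as $H^{-1}\Sigma H^{-1}$. This agrees with ours when $H$ is symmetric, as it is in the likelihood case; in general the transposition is needed. The expansion (3.2.3) is an additional conclusion.

## 4. Other truncation rules

**4.1. Remark.** In the preceding proof, the truncation entered only through consistency and the first line of (3.2.6). This makes the rule easy to vary. We first drop the truncation, and then allow smaller balls.

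**4.2. Theorem.** *Suppose Assumption 2.2 holds, $\theta_n\to\theta$, and $\theta_{n+1}=\theta_n-n^{-1}\Phi_nq(\theta_n,Y_n)$ eventually. Then (3.2.2)–(3.2.4) hold.*

**Proof.** Lemma 2.3 applies, and the first line of (3.2.6) is eventually an equality. The rest of the proof of Theorem 3.2 is unchanged. ∎

This is the local result used in Section 4 of [F] once consistency has been derived from global conditions. We do not revisit those consistency criteria.

**4.3. Theorem.** *Theorem 3.2 remains true if (3.1.2) is replaced by the requirement that $r_n$ be numbers with*

$$\gamma_n^{-1}\le r_n\to0,\qquad n^{1/2}r_n\to\infty.\tag{1}$$

**Proof.** Take $\theta=0$. As before, (3.2.5) holds and $\theta_n\to0$. We keep the notation $S_n,e_n,W_n$. Call $n$ *exceptional* if $\|S_n\|>nr_{n+1}/4$.

Eventually $\|t_n\|\le r_n/4$, which has two consequences for large $n$. If $n+1$ is not exceptional, then (3.2.5) applies to $T_{n+2}$ with $a=S_{n+1}/(n+1)$, and (3.2.7) holds. If $n$ is exceptional, then $\|\theta_{n+1}\|\le5r_{n+1}/4$ gives $e_n\le6\|S_n\|$.

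Sum (3.2.7) from the last exceptional index in $[N,n]$, or from $N$ if there is none. In place of (3.2.8) we get

$$n^{-1/2}e_n\le o(W_n)+6U_n,\qquad U_n=\max\{(nk)^{-1/4}\|S_k\|:\ k\le n,\ k\text{ exceptional}\},$$

where the maximum of the empty set is $0$. By (2.3.3), $U_n=o(n^{\alpha-1/2})$ for every $\alpha>\frac12$, so (3.2.2) follows as before. For the other two assertions it is enough to show that $U_n\to0$ in probability.

We use Kolmogorov's maximal inequality for martingales:

$$P\Big(\max_{k\le x}\|S_k\|\ge\lambda\Big)\le\lambda^{-2}E\|S_{\lfloor x\rfloor}\|^2\le Cx\lambda^{-2}\qquad(x,\lambda>0).$$

Fix $c\in(0,1)$ and $b>0$. The probability of an exceptional index in $(cn,n]$ is at most

$$\frac{16C}{c^2\,n\min_{cn<k\le n}r_{k+1}^2},$$

which tends to $0$ by (1). For $j=0,1,\dots$, the probability that $\|S_k\|>b(nk)^{1/4}$ for some $k\in(2^{-j-1}cn,\,2^{-j}cn]$ is at most $Cb^{-2}(2c)^{1/2}2^{-j/2}$. Adding these bounds gives

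$$\limsup_nP(U_n>b)\le5Cb^{-2}c^{1/2}.$$

Now let $c\to0$. ∎

**4.4. Remark.** If $\Sigma\ne0$, the condition $n^{1/2}r_n\to\infty$ cannot be weakened in a theorem covering all sequences $t_n$ that satisfy (3.1.1). To see this, take $t_n=\theta$, so that $\|\theta_n-\theta\|\le r_n$ eventually. If $n^{1/2}r_n$ has a bounded subsequence, a limit law of $n^{1/2}(\theta_n-\theta)$ must have bounded support, and (3.2.4) fails.

## 5. The likelihood case and comparisons

**5.1. Condition.** Assumption 1.1 holds, and $\Theta\subset R^m$ is open and contains $\theta$. The functions $f_\delta$, $\delta\in\Theta$, are probability densities with respect to a measure $\nu$, and $Y$ has density $f_\theta$. Moreover:

(i) The vector $\dot L_\delta(y)$ and the matrix $\ddot L_\delta(y)$ of first and second partial derivatives of $\log f_\delta(y)$ in $\delta$ exist for all $\delta$ and $y$, and $\ddot L_\delta(y)$ is continuous in $\delta$ at $\theta$.

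(ii) The information $I(\delta)=\int\dot L_\delta\dot L_\delta'f_\delta\,d\nu$ is finite, nonsingular and continuous at $\theta$. Also $E\dot L_\theta(Y)=0$ and $E\ddot L_\theta(Y)=-I(\theta)$.

(iii) For all $y$ and all $\delta$ in a neighborhood of $\theta$, $\|\ddot L_\delta(y)\|\le M(y)$, where $EM^2(Y)<\infty$.

The following efficiency statement is Theorem 5.7 of [F]. We make explicit the measurability of $\theta_n$, which is implicit there.

**5.2. Theorem.** *Suppose Condition 5.1 and Assumption 3.1 hold. Let $\theta_n$ be $\mathscr F_n$-measurable and satisfy*

$$\theta_{n+1}=T_{n+1}[\theta_n+n^{-1}\Phi_n\dot L_{\theta_n}(Y_n)]\quad\text{eventually},$$

*where $\Phi_n=I(\theta_n)^{-1}$ if this inverse exists and $\Phi_n=\mathbf 1$ otherwise. Then $n^\beta(\theta_n-\theta)\to0$ for every $\beta\in[0,\frac12)$, and*

$$n^{1/2}(\theta_n-\theta)\to_{\mathscr L}N(0,I(\theta)^{-1}).$$

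**Proof.** We check Assumption 2.2 for $q(\delta,y)=-\dot L_\delta(y)$, along the lines of [F]. Both $f_\delta(y)$ and $\dot L_\delta(y)$ are measurable in $y$ and continuous in each coordinate of $\delta$, hence jointly measurable. Thus $q$ and $I$ are measurable, and $\Phi_n$ is $\mathscr F_n$-measurable.

Let $\Theta_1$ be an open cube about $\theta$ on which 5.1(iii) holds. The mean value theorem, applied one coordinate at a time, gives

$$\|Z_\delta-Z_\theta\|\le mM(Y)\|\delta-\theta\|\qquad(\delta\in\Theta_1).\tag{1}$$

Since $I(\theta)$ is finite, $Z_\theta\in L_2$. By (1), $Z_\delta\in L_2$ and $Z_\delta\to Z_\theta$ in $L_2$.

By 5.1(i), $\delta\mapsto\dot L_\delta(y)$ is differentiable at $\theta$. The bound (1) permits differentiation under the expectation, by dominated convergence. So 5.1(ii) gives $D(\theta)=0$ and $H=\Sigma=I(\theta)$. Continuity of $I$ at $\theta$ gives $\Phi_n\to H^{-1}$ on $\{\theta_n\to\theta\}$. Theorem 3.2 now applies. ∎

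**5.3. Remark.** *Sources of the ingredients.* Approximating a stochastic approximation process by weighted sums of its noise is an old idea; see Kersting (1977) and Ruppert (1982). The closest work to ours is Sharia (2010, Lemma 3.1 and Proposition 3.1) and Sharia and Zhong (2017, Theorem 2.4 and Proposition 2.6). They use the telescoping identity behind the middle line of (3.2.6). They also replace the noise at $\theta_n$ by the noise at $\theta$ through a second moment estimate, as we do in Lemma 2.3.

Cutting off the noise outside a neighborhood of $\theta$ is standard and is done in [F]. Inequality (3.2.5) is the bisecting hyperplane observation of [F], which is used there with $a=\theta$. The summation of (3.2.7) is a discrete Gronwall argument, of a kind familiar in this subject since Chung (1954).

What we have not seen elsewhere is the use of (3.2.5) at the moving point $\theta+S_n/n$, the resulting derivation of both conclusions from (3.2.8), and Theorem 4.3.

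**5.4. Remark.** *Comparison with later proofs.* Sharia and Zhong (2017) treat much more general procedures. Their Theorem 2.4, however, assumes that the truncation eventually stops (condition (E1)) and that the accumulated drift remainder is negligible (condition (E3)). They obtain (E1) from a separately proved rate. In their Corollary 3.2, (E3) is deduced from that rate and a remainder of order $\|\delta-\theta\|^{1+\epsilon}$, which Assumption 2.2 does not provide.

Leluc and Portier (2023), like [F] and the present note, need no rate of convergence for the gain matrices. They compare the iterates with an auxiliary linear recursion and apply a martingale central limit theorem. Their result allows more general steps and limiting gains, but it concerns untruncated gradient procedures and requires noise moments of order greater than two.

The proof in Sections 2 and 3 needs no preliminary rate, no proof that the truncation stops, no products of matrices, and no central limit theorem for dependent variables. It exploits the step $1/n$ and the relation $\Phi_nH\to\mathbf 1$, both of which are hypotheses of Fabian's theorem.
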